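\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}

\title{The Complexity of Markovian Variational Inequalities\\ When Only the Mean Output Must Be Accurate}
\author{Claude}
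\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solodkin, Veprikov and Beznosikov analyze Markovian Mirror-Prox without batching in the criterion $\max_u\E\ip{F(u)}{\hx-u}$. This is the gap of the mean output, whereas their lower bound concerns the mean of the gap. We ask how long a trajectory the first criterion requires. In dimension $d$ and in any norm, $\widetilde\cO(\tau d\sigma D/\eps)$ steps of the chain suffice, in place of $\widetilde\cO(LD^2/\eps+\tau\sigma^2D^2/\eps^2)$. This is optimal for the $\ell_\infty$ norm. For additive noise in $\ell_p$ with $p\le2$, the optimal factor is $\sqrt d$ in place of $d$, until the classical rate is reached at $d\asymp\sigma^2D^2/\eps^2$. The gain requires outputs far outside the feasible set, and we quantify this trade-off. In particular, averaging the outputs of as many as $e^d$ independent workers cannot reduce the stochastic term by more than a constant factor, whatever method the workers run.
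\end{abstract}

\section{Introduction}

Monotone variational inequalities (VI) include convex minimization and convex-concave saddle point problems. With independent noise, stochastic Mirror-Prox solves them in $\cO(LD^2/\eps+\sigma^2D^2/\eps^2)$ oracle calls \cite{JNT}. In reinforcement learning and decentralized optimization the samples come from a Markov chain, and its mixing time $\tau$ multiplies the stochastic term \cite{Duchi,DL,Bez}. Solodkin, Veprikov and Beznosikov \cite{SVB} treat this setting in non-Euclidean geometry. For the gap
\[
\Err(x):=\max_{u\in\cX}\ip{F(u)}{x-u}
\]
they obtain $\E\Err(\hx)\le\eps$ with $\widetilde\cO(LD^2/\eps+\tau\sigma^2D^2/\eps^2)$ calls, and give a matching lower bound.

Their Theorem 3 is of a different kind. It needs the variance to be bounded only under the stationary distribution, and it controls
\begin{equation}\label{eq:crit}
\max_{u\in\cX}\E\ip{F(u)}{\hx-u}=\Err(\E\hx).
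\end{equation}
Exchanging maximum and expectation is known to weaken such criteria \cite{BGM}, so the lower bound of \cite{SVB} does not apply to \eqref{eq:crit}. By the identity above, this criterion measures only the bias of the output. It is the limiting error of one-shot averaging, in which many workers run the method on independent trajectories and their outputs are averaged once \cite{ZDW}.

Bias can be reduced cheaply in \emph{expected} cost by multilevel Monte Carlo \cite{BG,Asi}, which occasionally performs a very long run. With a fixed budget, as in Theorem 3 of \cite{SVB}, this is not available. Bootstrap corrections work with a fixed budget, but their guarantees use higher derivatives \cite{ZDW}, and they can fail \cite{SSZ}. This leads to our question: \emph{how many steps of the chain are needed to make the mean output an $\eps$-solution?}

\subsection{Our contribution}

Write $S:=\sigma D/\eps$, so that the classical stochastic term is $\tau S^2$.

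$\bullet$ We give a method that needs $\widetilde\cO(\tau dS)$ steps in any norm, with the variance bounded only in stationarity (Theorem \ref{th:upper}). The Lipschitz constant enters only through logarithms. The method does not iterate: all its queries are chosen in advance.

$\bullet$ We prove a lower bound for all randomized methods (Theorem \ref{th:lower}). It shows that $\tau dS$ is optimal in $\ell_\infty$. For additive noise, our bounds match in every $\ell_p$ up to the dimension at which the classical rate returns (Corollary \ref{cor:minimax}).

$\bullet$ We determine what one-shot averaging over $m$ workers can gain with an arbitrary local method (Corollary \ref{cor:average}). For $p\le2$ and additive noise, the stochastic term is unchanged while $\log m\le d$. After that it falls by a factor of about $(\log m)/d$, until it reaches $\tau\sqrt d\,S$.

\medskip
\textbf{Notations.} We write $\|\cdot\|$ for a norm on $\R^d$, $\|\cdot\|_*$ for its dual and $|\cdot|$ for the Euclidean norm, with unit ball $\Ball$. Distances to sets are taken in $\|\cdot\|$. For $\ell_p$ we put $1/q=1-1/p$ and $r:=\max\{p,2\}$. The letters $C,c$ and the symbols $\cO,\Omega$ involve only absolute constants. The symbols $\widetilde\cO,\widetilde\Theta$ also hide powers of the logarithm $\Lambda$ in \eqref{eq:A}. The projection of $\R$ onto $[-b,b]$ is $\clip_b$, and $\cF g(y):=(2\pi)^{-d/2}\int g(\theta)e^{i\ip\theta y}d\theta$.

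\section{Main results}

\subsection{Markovian Jacobian Sampling}

Let $\cX\subset\R^d$ be a compact convex set of diameter at most $D$ in $\|\cdot\|$. The diameter is at most $\sqrt2$ times the Bregman quantity called $D$ in \cite{SVB}. We consider the VI on $\cX$ with operator $F(x)=\E_\pi F(x,Z)$.

\begin{assumption}\label{as:op}
For all $x,x'\in\cX$,
\[
\ip{F(x)-F(x')}{x-x'}\ge0,\qquad\|F(x)-F(x')\|_*\le L\|x-x'\|,\qquad\|F(x)\|_*\le G.
\]
\end{assumption}

\begin{assumption}\label{as:chain}
$(Z_t)$ is a stationary Markov chain with kernel $\mathrm Q$ and invariant distribution $\pi$, and $\sup_z\|\mathrm Q^\tau(z,\cdot)-\pi\|_{\mathrm{TV}}\le1/4$.
\end{assumption}

It follows that $\sup_z\|\mathrm Q^t(z,\cdot)-\pi\|_{\mathrm{TV}}\le2^{-\lfloor t/\tau\rfloor}$. We use three increasingly strong conditions on the noise $\xi(x,z):=F(x,z)-F(x)$. The first two are Assumptions 7(a) and 7(b) of \cite{SVB}.

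\begin{assumption}\label{as:noise}
One of the following holds.

(a) $\E_\pi\|\xi(x,Z)\|_*^2\le\sigma^2$ for all $x\in\cX$.

(b) $\|\xi(x,z)\|_*\le\sigma$ for all $x\in\cX$ and all $z$.

(c) Condition (b) holds and $\xi(x,z)=\xi(z)$ does not depend on $x$.
\end{assumption}

A \emph{$T$-step method} knows $\cX$, the norm and the constants above, but not the chain. It may be randomized. It makes at most one call $F(x,Z_t)$, with $x\in\cX$, at each time $t\le T$, so skipped states are paid for. It returns an integrable $\hx\in\R^d$, and its goal is
\begin{equation}\label{eq:goal}
\E\hx\in\cX_\eps:=\{x\in\cX:\Err(x)\le\eps\}.
\end{equation}
The mean must be feasible, because $\Err$ can be arbitrarily negative outside $\cX$. The budget must hold surely, because otherwise one could run a long method with small probability and rescale its output. Individual outputs may leave $\cX$, as extrapolated and debiased estimates often do. A method has \emph{spread} $M\ge1$ if $\E\dist(\hx,\cX)\le MD$. Throughout, $S=\sigma D/\eps\ge1$ and
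\begin{equation}\label{eq:A}
A:=2+d+(\sigma D+GD+LD^2)/\eps,\qquad\Lambda:=\log A.
\end{equation}

To describe the method, rescale the operator so that $\eps=1$, and choose coordinates in which $\Ball\subset\cX\subset d\Ball$. Let $\Pi$ be the Euclidean projection onto $\cX$. For $a\in\R^n$ define
\[
U_k(a):=\binom nk^{-1}\sum_{j_1<\dots<j_k}a_{j_1}\cdots a_{j_k},\qquad
\sE(a):=\sum_{k=0}^n\frac{i^k}{k!}U_k(a).
\]
For independent $a_j$ with mean $w$, the mean of $\sE(a)$ is the Taylor polynomial of $e^{iw}$ of degree $n$. In Algorithm \ref{alg}, $f$ is a truncated Gaussian function. All parameters are specified in Appendix \ref{app:upper}.

\begin{algorithm}[h]
\caption{\texttt{Markovian Jacobian Sampling (MJS)}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} function $f$, ball $V$, numbers $\lambda,h,\eta,b$, batch size $n$, spacing $\ell$.
\State Draw $v$ uniformly from $V$ and $u_1,\dots,u_d$ uniformly from the unit sphere. Set $x=\Pi(v)$.
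\For{$s=1,2$}
\State Collect $y_j=F(x,Z)+\lambda v$ for $j=0,\dots,n$, at states $\ell$ steps apart.
\State $\widehat\psi_s=(2\pi)^{-d/2}\operatorname{Re}\int f(\theta)\,e^{i\ip\theta{y_0}}\,\sE\big((\clip_b\ip\theta{y_j-y_0})_{j=1}^n\big)\,d\theta$.
\State Skip $n\ell$ states.
\EndFor
\State Collect $g_j=F((1-2h)x+hu_j,Z)$ for $j=1,\dots,d$, at states $\ell$ steps apart.
\State Let $\widehat\Delta$ be the determinant with columns $\lambda e_j+\frac{(1-2h)d}{h}\ip{u_j}{\Pi'(v)e_j}\,g_j$.
\State \Return $\hx=(1-12d\eta)\vol(V)\,\widehat\psi_1\widehat\psi_2\widehat\Delta\;x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees for \texttt{MJS}]\label{th:upper}
Let Assumptions \ref{as:op} and \ref{as:chain} hold.

(a) Under Assumption \ref{as:noise}(a), in any norm, a variant of Algorithm \ref{alg} achieves \eqref{eq:goal} with
\[
T=\cO\Big(\Lambda^4\,\frac{\tau d\sigma D}{\eps}\Big).
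\]

(b) Under Assumption \ref{as:noise}(b), in any norm, put $B=dS$. For every $M$ with $\log M\ge Cd\Lambda$, Algorithm \ref{alg} achieves \eqref{eq:goal}, and satisfies $\dist(\hx,\cX)\le MD$ almost surely, with
\[
T=\cO\Big(\Lambda^4\,\tau\Big(d+B+\frac{B^2}{\log M}\Big)\Big).
\]

(c) Under Assumption \ref{as:noise}(c), in the $\ell_p$ norm with $1\le p\le\infty$, statement (b) holds with $B=d^{1-1/r}S$.
\end{theorem}

\textbf{Sketch of the proof.} Monotonicity makes $\Phi(v)=F(\Pi(v))+\lambda v$, a form of Robinson's normal map \cite{Rob}, a bijection of $\R^d$ with positive Jacobian. Let $\varphi$ be a Gaussian density of width about $\eps/D$. Then
\[
\varphi(\Phi(v))\det\Phi'(v)
\]
is a probability density, concentrated on those $v$ for which $\Pi(v)$ is an approximate solution. This is the change of variables behind the Kac--Rice formula \cite{AW}. Its advantage here is that \emph{there is no unknown normalizing constant}. It therefore suffices to draw $v$ blindly and weight $\Pi(v)$ by a nearly unbiased estimate of the density. The determinant is multilinear in its columns and costs $d$ calls. The Gaussian factor is well approximated by a polynomial of degree about $d+B$, and costs about that many calls.

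The weights can be exponentially large in $n$. Coupling all the samples with independent ones would thus need a spacing of order $\tau n$, which would bring back the rate $\eps^{-2}$. We use instead that a product of $k$ centered samples has a mean that is exponentially small in $k$. A spacing of order $\tau\Lambda$ is then enough. The full proof is in Appendix \ref{app:upper}.

\medskip
\textbf{Discussion.} Apart from the knowledge of $G$, which enters only through $\Lambda$, part (a) assumes less than either Theorem 3 or Theorem 4 of \cite{SVB}. The individual operators $F(\cdot,z)$ need not be monotone or continuous. If $\sigma=0$, then $\widehat\psi_1=\widehat\psi_2$ is computed from one call and no states need to be skipped. In that case $d+1$ calls suffice for every $\eps>0$. The method is an information-theoretic construction. We do not count arithmetic operations, and its spread is far too large for practical use. Theorem \ref{th:lower} shows that an exponential spread is unavoidable.

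\medskip
\textbf{Comparison.} For criterion \eqref{eq:crit}, Corollary 3 of \cite{SVB} gives the stochastic term $\tau^2S^2$. Guarantees for the expected gap give $\tau S^2$ under bounded noise \cite{Bez,SVB}. We know of no earlier bound below $\eps^{-2}$ with a fixed budget, even for independent samples.

The link between bias and polynomial approximation is classical in functional estimation \cite{LNS,Pan}. It also underlies lower bounds for quantum algorithms \cite{NW}. The factor $\sqrt d$ in part (c) is the one found for quantum mean estimation in \cite{CHJ}, from which we take the idea of clipping directional means inside a Fourier integral. For quantum stochastic convex minimization, \cite{SZ} obtains $\widetilde\cO(d^{3/2}/\eps)$ queries by combining such estimates with cutting planes. In our classical problem the Jacobian replaces the cutting-plane rounds.

\medskip
\textbf{Lower bound.} The hard operators below are constant in $x$. They therefore satisfy the assumptions of both Theorem 3 and Theorem 4 of \cite{SVB}, and extra calls at the same state do not help.

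\begin{theorem}[Lower bound for \eqref{eq:goal}]\label{th:lower}
Let $1\le p\le\infty$, $d\ge2$, $\tau\in\mathbb N$, $L\ge0$, $G\ge\sigma$ and $S\ge2^{20}$. Put
\[
d_*:=\min\{d,(2^{-20}S)^r\}\quad(d_*:=d\text{ if }p=\infty),\qquad B_*:=d_*^{1-1/r}S.
\]
There are a polytope $\cX$ of $\ell_p$-diameter at most $D$ and a family of problems on it, satisfying Assumptions \ref{as:op}, \ref{as:chain} and \ref{as:noise}(c), with the following property. Every $T$-step method with $\dist(\E\hx,\cX_\eps)\le D/32$ on the whole family has $T=\Omega(\tau B_*)$. If it also has spread $M$ on the family, then
\[
T=\Omega\Big(\tau\Big(B_*+\frac{B_*^2}{d_*+\log M}\Big)\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}, where we also show that for $p=2$ the polytope can be replaced by a ball. For $p\le2$, the bound is $\Omega(\tau S^2)$ whenever $\log M\le d$ or $d\ge S^2$. In particular, for methods with outputs in $\cX$, the weaker criterion does not reduce the stochastic term. Since $d\le B_*$ when $d_*=d$, the two theorems give the following.

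\begin{corollary}[Optimal trajectory length]\label{cor:minimax}
Let $d\ge2$, $G\ge\sigma$ and $S\ge2^{20}$. In the worst case over feasible sets and norms, under any part of Assumption \ref{as:noise}, the least $T$ that achieves \eqref{eq:goal} is $\widetilde\Theta(\tau d\sigma D/\eps)$. In the $\ell_p$ norm, under Assumption \ref{as:noise}(c) and when $d_*=d$, it is
\[
\widetilde\Theta\Big(d^{\max\{1/2,\;1-1/p\}}\,\frac{\tau\sigma D}{\eps}\Big).
\]
\end{corollary}

Two points remain open. For noise that depends on $x$ and for $p<\infty$, our bounds agree in $\tau,\sigma,D,\eps$ but differ by the factor $d^{1/r}\le\sqrt d$. For $d>d_*$, we do not determine the dependence on $L$.

\subsection{One-shot averaging}

Suppose that $m$ workers run the same $T$-step method independently, each on its own trajectory. Let $\bar x_m$ be the average of their outputs. We say that the scheme \emph{succeeds} if $\E\dist(\bar x_m,\cX_\eps)\le\eps/G$ for every problem in the class. The point of $\cX$ nearest to $\bar x_m$ then has expected gap at most $3\eps$.

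\begin{corollary}[Value of $m$ workers]\label{cor:average}
Let $1\le p\le2$, $d\ge2$, $G\ge\sigma$ and $S\ge2^{20}$. Consider the class given by Assumptions \ref{as:op}, \ref{as:chain} and \ref{as:noise}(c) in the $\ell_p$ norm. For every $m\ge1$, success requires
\[
T=\Omega\Big(\frac{\tau\sigma^2D^2}{\eps^2}\,\min\Big\{1,\ \frac d{\log(2m)}+\frac{\sqrt d\,\eps}{\sigma D}\Big\}\Big).
\]
If $d\le S^2$ and $\log m\ge Cd\Lambda$, Algorithm \ref{alg} attains this bound up to a factor $\cO(\Lambda^4)$.
\end{corollary}

The proof is in Appendix \ref{app:average}.

\medskip
\textbf{Comparison.} The negative result of \cite{SSZ} concerns averages of empirical minimizers and of their bootstrap corrections. The one-round bound of \cite{AS} concerns deterministic local objectives and limits the number of bits sent. Corollary \ref{cor:average} allows any local computation, including any debiasing, and exact real outputs. It uses the requirement that the average itself be near a solution, and does not restrict servers that process the messages nonlinearly.

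\newpage
\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas and Facts}

\subsection{Classical facts}

\textbf{John's theorem.} Every convex body in $\R^d$ has an affine image between $\Ball$ and $d\Ball$. Every norm on $\R^d$ is within a factor $\sqrt d$ of a Euclidean norm.

\textbf{The $MM^*$ estimate} (Lewis, Figiel--Tomczak-Jaegermann, Pisier; see \cite[Chapters 2--3]{Pis}). For every norm on $\R^d$ there is $\Sigma_0\succ0$ such that $Y_0\sim N(0,\Sigma_0)$ and $\theta_0\sim N(0,\Sigma_0^{-1})$ satisfy $\E\|Y_0\|_*\,\E\|\theta_0\|\le Cd\log(d+1)$.

\textbf{Area formula.} If $\Phi$ is a Lipschitz bijection of $\R^d$ and $g\ge0$ is measurable, then $\int g(\Phi(v))|\det\Phi'(v)|\,dv=\int g(y)\,dy$.

\textbf{Bernstein's growth bound.} A polynomial $P$ of degree at most $n$ satisfies, for $a>0$ and all complex $t$,
\begin{equation}\label{eq:bern}
|P(t)|\le\Big(|t|/a+\sqrt{1+|t|^2/a^2}\Big)^n\max_{[-a,a]}|P|\le e^{n|t|/a}\max_{[-a,a]}|P|.
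\end{equation}

\subsection{Products along the chain}

The expansion in the next proof is the one used in \cite[Lemma 2.3]{NRR}.

\begin{lemma}\label{lem:mix}
Let $\ell\ge\tau$ and $\rho:=2\,(2\cdot2^{-\lfloor\ell/\tau\rfloor})^{1/2}$. Let $h_1,\dots,h_k$ have $\pi$-mean zero and satisfy $|h_j|\le1$. If the times $t_0<t_1<\dots<t_k$ are at least $\ell$ apart, then
\[
\Big|\E\Big[\prod_{j=1}^kh_j(Z_{t_j})\,\Big|\,Z_{t_0}\Big]\Big|\le\rho^k.
\]
\end{lemma}

\begin{proof}
Write $\mathrm Q^{t_j-t_{j-1}}=\E_\pi+R_j$. On bounded functions, $R_j$ has norm at most $\rho^2/4\le1$. The expectation equals $(\E_\pi+R_1)h_1\cdots(\E_\pi+R_k)h_k$, which expands into $2^k$ terms. A term vanishes if its last operator is $\E_\pi$, or if two consecutive operators are $\E_\pi$. Each remaining term contains at least $k/2$ operators $R_j$, so it is at most $(\rho/2)^k$ in absolute value.
\end{proof}

\subsection{The estimator of the exponential}

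\begin{lemma}\label{lem:exp}
For $a\in\R^n$ and $w\in\R$, with $a-w$ taken coordinatewise,
\begin{equation}\label{eq:shift}
e^{iw}\sE(a-w)-\sE(a)=\sum_{j\le n,\ l>n-j}\frac{(iw)^l}{l!}\,\frac{i^jU_j(a-w)}{j!}.
\end{equation}
If $a\in[-b,b]^n$, $|w|\le b$ and $n\ge17b$, this difference is at most $2^{-n}$ in modulus, and $|\sE(a)|\le2e^{8b^2/n}$.
\end{lemma}

\begin{proof}
The identity follows from $U_k(a)=\sum_j\binom kjw^{k-j}U_j(a-w)$. Under the stated bounds, its right side is at most $\sum_{k>n}(3b)^k/k!\le2^{-n}$ in modulus.

Now let $w$ be the average of the $a_j$, and put $a'=a-w$. Then $\sum a_j'=0$ and $\sum(a_j')^2\le nb^2$. Hence $\prod_j|1+za_j'|^2\le e^{|z|^2nb^2}$ for complex $z$. Cauchy's estimate at $|z|^2=k/(nb^2)$ and the bound $\binom nk\ge(n/k)^k$ give $|U_k(a')|\le(ekb^2/n)^{k/2}$. By $k^k\le e^kk!$ and the Cauchy--Schwarz inequality with weights $2^{-k}$,
\[
|\sE(a')|\le\sum_{k\ge0}\frac{(e^2b^2/n)^{k/2}}{\sqrt{k!}}\le\sqrt2\,e^{e^2b^2/n}.
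\]
Adding $2^{-n}$ gives the bound on $|\sE(a)|$.
\end{proof}

\section{Proofs of results for \texttt{MJS} (Algorithm \ref{alg})}\label{app:upper}

We prove parts (b) and (c) of Theorem \ref{th:upper} first. Section \ref{app:heavy} gives the changes for part (a).

\subsection{Normalization and parameters}

If $\cX$ has empty interior, pass to its affine hull and restrict to it all linear functionals, including the Gaussian $Y_0$ of case (c) below. The estimates that follow are preserved, so we assume that $\cX$ is a body.

Rescale the operator so that $\eps=1$. Choose affine coordinates with $\Ball\subset\cX\subset d\Ball$, and use the dual coordinates for operator values. Then $\|x\|\le D|x|/2$ and $|y|\le D\|y\|_*/2$. In the Euclidean norm, $F$ is therefore bounded by $A$ and $A$-Lipschitz. Under (b) or (c), also $|\xi|\le A$. Put
\[
\|y\|_\cX:=\max_{x,u\in\cX}\ip y{x-u},\qquad\text{so that}\qquad 2|y|\le\|y\|_\cX\le\min\{D\|y\|_*,\,2d|y|\}.
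\]
Set
\[
\eta=\frac1{100A^3},\quad\lambda=\frac1{d^2},\quad R=\frac{16d^2}\eta,\quad\delta=\frac\eta{8dR},\quad h=\frac\delta{3A^2},\quad V=\frac{A+1/\eta}\lambda\,\Ball.
\]

Choose $Y_0\sim N(0,\Sigma_0)$ scaled so that $D\,\E\|Y_0\|_*=1/8$. In cases (a) and (b), take it from the $MM^*$ estimate. In case (c), take $Y_0=s_0g$, where $g$ is a standard Gaussian vector in the original $\ell_p$ coordinates. Let
\[
\Sigma=\Sigma_0+(256d^3)^{-1}I,\qquad Y\sim N(0,\Sigma),\qquad\theta\sim N(0,(4\Sigma)^{-1}).
\]
Then $\E\|Y\|_\cX\le1/4$ and $\Prob(|\theta|>R)\le\eta^2/4$. Let $\varphi$ be the density of $Y$, and let $f_0$ be the square root of the density of $\theta$. Then $\cF f_0=\sqrt\varphi$.

\emph{Cases (a) and (b).} Here $\E\|\theta\|\le CDd\log(d+1)$. By Gaussian concentration, $b=C\Lambda^{3/2}dS$ gives $\Prob(2\sigma\|\theta\|>b)\le\eta^2/2$. Let $f$ equal $f_0$ on $\{|\theta|\le R,\ 2\sigma\|\theta\|\le b\}$ and zero elsewhere.

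\emph{Case (c).} In the original coordinates, $\E\|g\|_q\le Cd^{1/q}\sqrt\Lambda$ and $\|\xi(z)\|_2\le\sigma d^{(1/2-1/q)_+}$. So $\ip\theta{\xi(z)}$ has standard deviation at most $\|\xi(z)\|_2/(2s_0)\le C\sqrt\Lambda\,d^{1-1/r}S$. Hence $b=C\Lambda d^{1-1/r}S$ gives
\begin{equation}\label{eq:clip}
\E_\theta\big(|\ip\theta{\xi(z)-\xi(z')}|-b\big)_+^2\le\eta^2\qquad\text{for all }z,z'.
\end{equation}
Let $f$ equal $f_0$ on $R\Ball$ and zero elsewhere.

In all cases, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\|\cF f-\sqrt\varphi\|_{L_2}\le\eta.
\end{equation}
Also $\|f\|_{L_1}\le\vol(R\Ball)^{1/2}\le A^{\cO(d)}$. Finally, take
\[
n=\lceil C(d\Lambda+b+b^2/\log M)\rceil,\qquad\ell=\lceil C\tau\Lambda\rceil,
\]
omitting $b^2/\log M$ in case (a). The constant in $\ell$ is chosen last. We may thus assume that $\rho$ in Lemma \ref{lem:mix} is smaller than any fixed power of $1/A$.

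\subsection{A density on approximate solutions}

Let $\widetilde F(x)=\E F((1-2h)x+hu)$, with $u$ uniform in $\Ball$. This map is defined on $\cX+h\Ball$, since $(1-2h)\cX+2h\Ball\subset\cX$. It is monotone, $A$-Lipschitz and bounded by $A$, and $|\widetilde F-F|\le\delta$ on $\cX$. By the divergence theorem, as in \cite{FKM}, it is continuously differentiable near $\cX$, with
\begin{equation}\label{eq:stokes}
\widetilde F'(x)=\frac{(1-2h)d}h\,\E\big[F((1-2h)x+hu_1)\,u_1^\top\big]
\end{equation}
for $u_1$ uniform on the unit sphere. Define $\Phi(v)=\widetilde F(\Pi(v))+\lambda v$ and $\Delta(v)=\det\Phi'(v)$.

\begin{lemma}\label{lem:density}
The map $\Phi$ is a Lipschitz bijection of $\R^d$. For almost every $v$, $\Delta(v)>0$ and $\|\Phi'(v)^{-1}\|_{\mathrm{op}}\le A^{\cO(1)}$. The function $\mu_0(v):=\varphi(\Phi(v))\Delta(v)$ is a probability density with mass at most $\eta$ outside $V$. The point $\bar x:=\int\Pi(v)\mu_0(v)\,dv\in\cX$ satisfies $\Err(\bar x)\le3/4$.
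\end{lemma}

\begin{proof}
Suppose $\Phi(v)=\Phi(v')$, and let $x=\Pi(v)$, $x'=\Pi(v')$. Pair the equality with $x-x'$. Monotonicity and $\ip{v-v'}{x-x'}\ge|x-x'|^2$ give $x=x'$, and then $v=v'$. For any $y$, the bounded continuous map $v\mapsto(y-\widetilde F(\Pi(v)))/\lambda$ has a fixed point by Brouwer's theorem. So $\Phi$ is bijective.

The projection is the $1$-Lipschitz gradient of a convex function. For almost every $v$, the matrix $H=\Pi'(v)$ is therefore symmetric with $0\preceq H\preceq I$. With $J=\widetilde F'(\Pi(v))$ we have $\Phi'(v)=\lambda I+JH$. Suppose $(\lambda I+tJH)z=y$ with $t\in[0,1]$. Pairing with $Hz$ gives $\lambda|Hz|^2\le\lambda\ip{Hz}z\le\ip{Hz}y$. Hence $|Hz|\le|y|/\lambda$ and $|z|\le\lambda^{-1}(1+A/\lambda)|y|$. This bounds the inverse, and continuity in $t$ gives $\Delta(v)>0$.

By the area formula, $\mu_0$ is a probability density, under which $\Phi(v)$ has the law of $Y$. Outside $V$ we have $|\Phi(v)|>1/\eta$. By Markov's inequality this has probability at most $\eta$.

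For $x=\Pi(v)$ and $u\in\cX$,
\[
\ip v{u-x}=\ip{v-x}{u-x}+\ip x{u-x}\le|u|^2/4\le d^2/4.
\]
Consequently,
\[
\ip{F(u)}{x-u}\le\ip{F(x)}{x-u}\le\ip{\Phi(v)}{x-u}+\lambda\ip v{u-x}+2d\delta\le\|\Phi(v)\|_\cX+\tfrac12.
\]
Integrating against $\mu_0$ proves the last claim.
\end{proof}

\subsection{Means of the two estimators}

\begin{lemma}\label{lem:det}
For almost every $v$, $\big|\E[\widehat\Delta\mid v]-\Delta(v)\big|\le\eta\Delta(v)$.
\end{lemma}

\begin{proof}
Integrate out $u_1,\dots,u_d$ by multilinearity. Column $j$ becomes a function of the $j$th sampled state. By \eqref{eq:stokes}, its $\pi$-mean is column $j$ of $\Phi'(v)$. Thus $\E[\widehat\Delta\mid v]=\Delta(v)\,\E\det(I+N)$, where column $j$ of $N$ is a centered function of the $j$th state. The entries of $N$ are bounded by $N_0:=\|\Phi'(v)^{-1}\|_{\mathrm{op}}\,dA/h\le A^{\cO(1)}$.

Expand $\det(I+N)$ in principal minors. There are at most $d^k$ monomials of degree $k$, and each takes its factors from $k$ distinct columns. Lemma \ref{lem:mix} gives $|\E\det(I+N)-1|\le\sum_{k\ge1}(dN_0\rho)^k\le\eta/3$.
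\end{proof}

\begin{lemma}\label{lem:kernel}
$\displaystyle\int_V\Big(\E[\widehat\psi_1\mid v]-\sqrt{\varphi(\Phi(v))}\Big)^2\Delta(v)\,dv\le(4\eta)^2$.
\end{lemma}

\begin{proof}
The law of the noise may vary with $v$, so we need a majorant that does not depend on it. For $g\in L_2$ supported in $R\Ball$, define, with multi-indices $\alpha$,
\[
\cD g:=\sum_{\alpha\ne0}\frac{(3\delta)^{|\alpha|}}{\alpha!}\,|\partial^\alpha\cF g|.
\]
By Plancherel's theorem, $\|\cD g\|_{L_2}\le(e^{3\delta dR}-1)\|g\|_{L_2}\le\frac\eta2\|g\|_{L_2}$.

Call a power series $\omega(\theta)=1+\sum_{\alpha\ne0}\omega_\alpha\theta^\alpha$ \emph{$t$-small} if $|\omega_\alpha|\le t^{|\alpha|}/\alpha!$. The product of a $t$-small and a $t'$-small series is $(t+t')$-small. Every $3\delta$-small series satisfies, pointwise,
\begin{equation}\label{eq:major}
|\cF(g\omega)-\cF g|\le\cD g.
\end{equation}

Fix $v$. Write $y=F(x)+\lambda v$, $\xi_j=y_j-y$ and $a_j=\clip_b\ip\theta{y_j-y_0}$. Since $|y-\Phi(v)|\le\delta$, the series $e^{i\ip\theta{y-\Phi(v)}}$ is $\delta$-small.

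\emph{Case (b).} On the support of $f$ the clipping is inactive. Lemma \ref{lem:exp} with $w=-\ip\theta{\xi_0}$ gives
\begin{equation}\label{eq:mode}
\E\big[e^{i\ip\theta{y_0}}\sE(a)\big]=e^{i\ip\theta y}\,\E\,\sE\big((\ip\theta{\xi_j})_{j=1}^n\big)+\cO(2^{-n}).
\end{equation}
Expand the inner products on the right in coordinates. By Lemma \ref{lem:mix}, the last expectation is an $A\rho$-small polynomial, and $A\rho\le\delta$. By \eqref{eq:major},
\[
\big|\E[\widehat\psi_1\mid v]-\cF f(\Phi(v))\big|\le\cD f(\Phi(v))+C2^{-n}\|f\|_{L_1}.
\]
By the area formula, the first term has norm at most $\eta/2$ in $L_2(V,\Delta\,dv)$. The second has norm at most $\eta$, because $\vol\Phi(V)\le A^{\cO(d)}$ and $n\ge Cd\Lambda$. Together with \eqref{eq:planch}, this proves the claim.

\emph{Case (c).} The function $\chi(\theta):=\E[e^{i\ip\theta{\xi_0}}\sE(a)]$ does not depend on $v$, and $\E[\widehat\psi_1\mid v]=\operatorname{Re}\cF(f\chi)(y)$. Condition on the state that produced $y_0$, and put
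\[
w=\int\clip_b\ip\theta{\xi(z)-\xi_0}\,\pi(dz).
\]
Each $a_j-w$ is a centered function of the $j$th state, bounded by $2b$. By Lemmas \ref{lem:mix} and \ref{lem:exp}, the conditional mean of $\sE(a)$ is within $2^{-n}+e^{2b\rho}-1\le\eta$ of $e^{iw}$. Since $\xi$ is centered,
\[
|w+\ip\theta{\xi_0}|\le\int\big(|\ip\theta{\xi(z)-\xi_0}|-b\big)_+\pi(dz).
\]
Jensen's inequality and \eqref{eq:clip} now give $\|f(\chi-1)\|_{L_2}\le2\eta$. By \eqref{eq:major},
\[
\big|\E[\widehat\psi_1\mid v]-\cF f(\Phi(v))\big|\le\big(|\cF(f\chi-f)|+\cD(f\chi)\big)(\Phi(v)).
\]
The right side has norm at most $3\eta$ in $L_2(V,\Delta\,dv)$. Adding \eqref{eq:planch} proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}(b) and (c)}\label{app:finish}

Let $W=\widehat\psi_1\widehat\psi_2\widehat\Delta$. Lemma \ref{lem:exp} and Hadamard's determinant inequality give
\[
\vol(V)|W|\le A^{\cO(d)}e^{16b^2/n}.
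\]
This is at most $M$, by the choice of $n$ and because $\log M\ge Cd\Lambda$. Since $0\in\cX$, we get $\dist(\hx,\cX)\le MD$.

The same bound is at most $A^{\cO(n)}$. The three factors of $W$ use stretches of the chain separated by $n\ell$ steps. Their joint law is therefore within $2\cdot2^{-\lfloor n\ell/\tau\rfloor}$ of the product of their laws in total variation. Put $\mu(v)=\E[W\mid v]\,\mathbf 1_V(v)$. By the choice of $\ell$, the function $\mu$ is within $\eta$ in $L_1$ of
\[
(\E[\widehat\psi_1\mid v])^2\,\E[\widehat\Delta\mid v]\,\mathbf 1_V(v).
\]
Lemmas \ref{lem:density}--\ref{lem:kernel} and the Cauchy--Schwarz inequality give
\[
\|\mu-\mu_0\|_{L_1}\le\eta+\eta(1+4\eta)^2+4\eta(2+4\eta)+\eta\le12\eta.
\]
Hence $\E\hx=(1-12d\eta)(\bar x+z)$ with $|z|\le12d\eta$. It follows that
\[
\E\hx\in(1-12d\eta)\cX+12d\eta\,\Ball\subset\cX.
\]
The function $\Err$ is $A$-Lipschitz, so $\Err(\E\hx)\le\frac34+12d(d+1)A\eta\le1$.

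The number of steps is $\cO(n\ell)$. Since $b\le C\Lambda^{3/2}B$, this is the claimed bound. \qed

\subsection{Proof of Theorem \ref{th:upper}(a)}\label{app:heavy}

We make three changes to the algorithm.

First, every oracle answer of Euclidean norm above $K$ is replaced by zero. Here $K$ is a large fixed power of $A$, chosen before $\ell$. The modified oracle has noise at most $2K$. Its mean $F^\circ$ satisfies $|F^\circ(x)-F(x)|\le\E_\pi|F(x,Z)|^2/K\le2A^2/K$.

Second, the clipping is removed.

Third, $y_0$ is computed robustly. Take $n'=\lceil Cn\Lambda\rceil$ answers at $x$, spaced $\ell$ apart. Select one that is within $8\sigma$ in $\|\cdot\|_*$ of more than half of them, or the first one if there is none. Add $\lambda v$ to obtain $y_0$. Then skip $n'\ell$ states before collecting $y_1,\dots,y_n$.

By Chebyshev's inequality and mixing, each of these $n'$ answers is within $4\sigma$ of $F(x)$ with probability at least $7/8$, conditionally on the previous ones. Such answers are not affected by the truncation. By Azuma's inequality they form a majority, except with probability $e^{-cn'}$. When they do, $\|y_0-F(x)-\lambda v\|_*\le12\sigma$, and we call $y_0$ good.

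\emph{Lemma \ref{lem:det} still holds.} The mean columns move by at most $2dA^2/(hK)$. Since $\|\Phi'(v)^{-1}\|_{\mathrm{op}}\le A^{\cO(1)}$, for large $K$ this changes the determinant by a relative amount at most $\eta/3$, and at most doubles the norm of the inverse. The proof of Lemma \ref{lem:det} then applies to the perturbed matrix, with $2K$ as the noise bound.

\emph{Lemma \ref{lem:kernel} still holds.} Put $y=F^\circ(x)+\lambda v$ and $\xi_j=y_j-y$, so that $|y-\Phi(v)|\le2\delta$. We verify \eqref{eq:mode}. We always have $|\sE(a)|\le\sum_{k\le n}(2RK)^k\le A^{\cO(n)}$. By the choice of $n'$, we may therefore assume, at a cost $\cO(2^{-n})$, that $y_0$ is good and independent of $y_1,\dots,y_n$.

On the support of $f$, the number $w=\ip\theta{y-y_0}$ then satisfies $|w|\le6b+2A^2R/K\le7b$. Lemma \ref{lem:mix} gives $|\E[U_j(a-w)\mid y_0]|\le(2RK\rho)^j\le1$. So the conditional mean of \eqref{eq:shift} is at most $\sum_{k>n}(8b)^k/k!\le2^{-n}$ in modulus. This proves \eqref{eq:mode}. The polynomial in \eqref{eq:mode} is $2K\rho$-small, and $2K\rho\le\delta$. The rest of case (b) is unchanged.

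Finally, $\vol(V)|W|\le A^{\cO(n)}$ still holds, so the argument of Section \ref{app:finish} gives \eqref{eq:goal}. The number of steps is $\cO(n'\ell)=\cO(\Lambda^4\tau dS)$. \qed

\section{Lower bounds}\label{app:lower}

\subsection{A labelling of high degree}

Fix $k\ge1$ and put $k_0=\lfloor k/64\rfloor$. Let $\cC\subset\{\pm1\}^k$ be a maximal set with $\ip c{c'}\le k/2$ for distinct $c,c'\in\cC$. By maximality and Hoeffding's inequality, $|\cC|\ge e^{k/8}$. Polynomials of degree at most $k_0$ on $\{\pm1\}^k$ form a space of dimension
\[
\sum_{j\le k_0}\binom kj\le(64e)^{k/64}<e^{k/8}.
\]
So some nonzero $\nu:\cC\to\R$ is orthogonal to all of them. Choose $s_c\in\{\pm1\}$ with $s_c\nu(c)\ge0$. Then
\begin{equation}\label{eq:sign}
\text{every polynomial $P$ of degree at most $k_0$ has $s_cP(c)\le0$ for some $c\in\cC$,}
\end{equation}
since otherwise $\sum_c\nu(c)P(c)>0$. This is the usual duality for sign representation \cite{ABFR}.

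For $\beta\in[-1,1]^k$, let $\pi_\beta(j,\zeta)=(1+\zeta\beta_j)/(2k)$ on $\{1,\dots,k\}\times\{\pm1\}$.

\begin{lemma}\label{lem:poly}
Let $0<\gamma\le1$. Let $\widehat s$ be an integrable randomized function of $n$ independent samples from $\pi_\beta$, and put $P(\beta)=\E_\beta\widehat s$. Suppose that $|P|\le3$ on $[-1,1]^k$ and that $s_cP(\gamma c)\ge1/4$ for all $c\in\cC$. Then $n\ge B_0:=k/(2^{12}\gamma)$. If also $\E_\beta|\widehat s|\le6M$ for all $\beta$, then $n\ge B_0^2/(144\kappa)$, where $\kappa=k+\log(6M)$.
\end{lemma}

\begin{proof}
The function $P$ is a polynomial of degree at most $n$. Let $P_j$ be its homogeneous parts, and put $t_0=64\gamma$. We first show:
\begin{equation}\label{eq:type}
\text{if $|P(tc)|\le5e^{\Gamma|t|}$ for all $c\in\cC$ and all complex $|t|\le t_0$, then $\Gamma\ge B_0$.}
\end{equation}
Apply \eqref{eq:sign} to $\sum_{j\le k_0}\gamma^jP_j$. For the resulting $c$, Cauchy's estimate gives
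\[
\frac14\le\sum_{j>k_0}\gamma^j|P_j(c)|\le5e^{\Gamma t_0}\,\frac{64^{-k_0}}{63}.
\]
Thus $e^{\Gamma t_0}\ge3\cdot64^{k_0}\ge e^{k_0+1}\ge e^{k/64}$, which proves \eqref{eq:type}.

By \eqref{eq:bern} we may take $\Gamma=n$, so $n\ge B_0$. If $n\le4\kappa$, this also gives $n\ge B_0^2/n\ge B_0^2/(4\kappa)$.

Suppose now that $n>4\kappa$, and put $\varrho=\sqrt{\kappa/n}<1/2$. For $t=t_1+it_2$ with $|t|\le\varrho$ we have $|1\pm t|\le(1\pm t_1)e^{2t_2^2}$. Applying this to each factor of the product formula for $P(tc)$ gives
\[
|P(tc)|\le e^{2n\varrho^2}\,\E_{t_1c}|\widehat s|\le e^{3\kappa}.
\]
On $|t|\le\varrho/2$, the Taylor polynomial of $t\mapsto P(tc)$ of degree $\lceil5\kappa\rceil\le6\kappa$ therefore has error at most $e^{3\kappa}2^{-5\kappa}\le1$. It is bounded by $4$ on $[-\varrho/2,\varrho/2]$. By \eqref{eq:bern},
\[
|P(tc)|\le5e^{12\sqrt{n\kappa}\,|t|}\qquad\text{for }|t|\le\varrho/2.
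\]
If $t_0\le\varrho/2$, then \eqref{eq:type} gives $n\ge B_0^2/(144\kappa)$. Otherwise $n>\kappa/(4t_0^2)\ge k^2/(4t_0^2\kappa)\ge B_0^2/\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $k$ be the largest power of two not exceeding $\min\{d-1,d_*\}$. Then $k\ge d_*/4$, and $\gamma:=64k^{1/r}/S\le1$.

\emph{The feasible set.} For $p\ge2$, put $a_j=e_j$ and $x_c=k^{-1/p}c$. For $p<2$, take a $k\times k$ Hadamard matrix $\mathsf H$, and put $a_j=k^{-1/q}\mathsf He_j$ and $x_c=k^{-1/2-1/p}\mathsf Hc$. In both cases
\[
\|a_j\|_q=1,\qquad\|x_c\|_p\le1,\qquad\frac1k\sum_jc_j\ip{a_j}{x_{c'}}=k^{-1/r}\,\frac{\ip c{c'}}k.
\]
Padding vectors with zeros, let $\cX=\frac D4\operatorname{conv}\{(x_c,s_c):c\in\cC\}\subset\R^d$. Its diameter is at most $D$.

\emph{The operator.} On the sample $(j,\zeta)\sim\pi_\beta$, the oracle returns $-\frac\sigma2\zeta a_j$ at every point. Assumptions \ref{as:op} and \ref{as:noise}(c) hold for all $\beta\in[-1,1]^k$.

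Let $\beta=\gamma c$. The mean operator is constant, so $\Err$ is affine. It vanishes at the vertex indexed by $c$, and is at least $\sigma D\gamma k^{-1/r}/16=4\eps$ at every other vertex. A point $x\in\cX_\eps$ thus puts weight at least $3/4$ on the vertex $c$, which gives
\begin{equation}\label{eq:label}
s_c\cdot\frac4D\,x_{k+1}\ge\frac12.
\end{equation}

\emph{The chain.} A chain that resamples with probability $1/\tau$ at each step is not suitable. With small probability it reveals $T$ independent samples, and large outputs could exploit this. We therefore enforce a minimal holding time.

If $\tau<48$, use independent samples and put $\tau'=1$. Otherwise put $\tau'=\lfloor\tau/48\rfloor$. A state then consists of a sample and a counter in $\{0,\dots,\tau'\}$. A positive counter decreases by one, and the sample is kept. At counter zero, with probability $1/(6\tau')$ a new sample is drawn from $\pi_\beta$ and the counter is set to $\tau'$. Otherwise nothing changes.

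Start from any state. Consider the event that exactly one resampling occurs within $3\tau'$ steps, and that it occurs at one of the first $\tau'$ opportunities. Its probability is at least $\frac16(1-\frac1{6\tau'})^{3\tau'}\ge\frac1{12}$. On this event, the state at time $3\tau'$ is a fresh sample with counter zero. Since $(11/12)^{16}<1/4$, Assumption \ref{as:chain} holds.

In stationarity the sample has law $\pi_\beta$. The counter process is independent of the samples, and its law does not depend on $\beta$. Hence $\hx$ is a randomized function of $n=2+\lfloor T/\tau'\rfloor$ independent samples from $\pi_\beta$.

\emph{Conclusion.} Let $\widehat s=4\hx_{k+1}/D$. By \eqref{eq:label} and the hypotheses on the method, it satisfies the assumptions of Lemma \ref{lem:poly}. Here $B_0=2^{-18}k^{1-1/r}S=\Omega(B_*)$ and $B_0\ge4$. So $n\ge4$, and $T\ge\tau'(n-2)\ge\tau n/192$. Both bounds follow. \qed

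\medskip
\textbf{The Euclidean ball.} Let $p=2$, $S\ge2^{36}$ and $L\ge L_0:=2^{28}\eps/D^2$. The same bounds then hold on $\cX=\frac D2\Ball$. Let $\mathcal K$ be the polytope above, built for the accuracy $\eps'=2^{16}\eps$. Add to the oracle the gradient of $\frac{L_0}2\dist(x,\mathcal K)^2$. The mean operator is the gradient of an $L_0$-smooth convex function $\phi$, and its norm is at most $\sigma$.

Let $\beta=\gamma c$ and $x\in\cX_\eps$, and let $x^*$ minimize $\phi$ on $\cX$. Testing the gap at $u=x+t(x^*-x)$ with $t=2^{-14}$ gives $\phi(x)-\phi(x^*)\le\eps/t+L_0tD^2=\eps'/2$. Put $a=\dist(x,\mathcal K)/D$, and let $\eps''$ be the gap of the projection of $x$ onto $\mathcal K$ in the linear problem on $\mathcal K$. The linear part has norm $32\eps'/D$, so
\[
2^{11}a^2-32a+\eps''/\eps'\le\tfrac12.
\]
Hence $a\le1/32$ and $\eps''\le\eps'$. Thus $\E\hx$ is within $D/16$ of a point satisfying \eqref{eq:label}, and Lemma \ref{lem:poly} applies as before.

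\section{Proof of Corollary \ref{cor:average}}\label{app:average}

Suppose that the scheme succeeds. The set $\cX_\eps$ is convex, so $\dist(\E\hx,\cX_\eps)\le\eps/G\le D/32$. Also $\E\|\bar x_m-\E\hx\|\le2D$. Conditioning on one worker and applying Jensen's inequality gives $\E\|\hx-\E\hx\|\le2mD$. The local method therefore has spread $3m$, and Theorem \ref{th:lower} applies. If $d_*=d$, it gives
\[
T=\Omega\Big(\tau\sqrt d\,S+\frac{\tau dS^2}{d+\log(3m)}\Big).
\]
If $d_*<d$, it gives $T=\Omega(\tau S^2)$. Each implies the stated lower bound.

For the upper bound, apply Theorem \ref{th:upper}(c) with $M=m^{1/4}$. Since $d\le\sqrt d\,S$, the number of steps is
\[
\cO\big(\Lambda^4\tau(\sqrt d\,S+dS^2/\log m)\big).
\]
We have $\E\hx\in\cX_\eps$ and $\|\hx-\E\hx\|\le2MD$. By John's theorem and independence,
\[
\E\|\bar x_m-\E\hx\|\le2\sqrt d\,MD/\sqrt m\le D/A\le\eps/G,
\]
where the second inequality uses $\log m\ge Cd\Lambda$. \qed

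\end{document}
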